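\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Entangled random pure states with orthogonal invariance: exact results at arbitrary phase rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain the density of Schmidt eigenvalues, in all dimensions $2\le N\le M$, for every ensemble of complex bipartite pure states that is invariant under the real orthogonal group $O(NM)$ of a product basis. Such an ensemble is specified by the law of one number, the phase rigidity $\eta\in[0,1]$. The real ($\beta=1$) and complex ($\beta=2$) ensembles are two special cases. At fixed $\eta$ the density is a sum of $N$ terms, each given by derivatives of an explicit integral whose dimension does not grow with $N$ or $M$. We deduce the annealed R\'enyi entropies and the average von Neumann entropy, extending Page's formula to the whole family. For even $N,M$, a companion formula for the density covers time reversal of Kramers type and contains the case $\beta=4$.
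\end{abstract}

\section{Introduction}

Random pure states are the usual benchmark for the entanglement found in complex quantum systems. The appropriate ensemble depends on time reversal: one takes real amplitudes when this symmetry holds, and complex ones when it is fully broken. Many natural states belong to neither class, although their law retains the orthogonal invariance of the real ensemble. In this paper we solve the one-point problem for all such laws at once.

Let the subsystems $A$ and $B$ have dimensions $2\le N\le M$, and put
\[
D=NM,\qquad \nu=M-N.
\]
A normalized state $|\psi\rangle=\sum x_{i\alpha}|i^A\rangle\otimes|\alpha^B\rangle$ is a complex $N\times M$ matrix $X$ with $\Tr XX^\dagger=1$. Its Schmidt eigenvalues $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $\rho_A=XX^\dagger$. They determine the R\'enyi and von Neumann entropies
\[
\cS_q=\frac1{1-q}\ln\sum_k\lambda_k^q,\qquad \cS_{\rm VN}=-\sum_k\lambda_k\ln\lambda_k .
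\]
We shall use two notions.
\begin{itemize}
\item {\bf Orthogonal invariance.} An ensemble is \emph{invariant} if $|\psi\rangle\langle\psi|$ and $O|\psi\rangle\langle\psi|O^T$ have the same law for every real orthogonal $D\times D$ matrix $O$, written in the product basis. The amplitudes need not be real.
\item {\bf Phase rigidity.} This is the overlap $\eta=|\sum x_{i\alpha}^2|\in[0,1]$ of the state with its complex conjugate. It is familiar, often through its square, from the theory of chaotic wave functions \cite{SI,LBB}.
\end{itemize}

Choose the global phase so that $\sum x_{i\alpha}^2\ge0$. The real and imaginary parts of $X$ are then orthogonal, and
\begin{equation}\label{orbit}
X=\sqrt{\tfrac{1+\eta}2}\;U+\ii\sqrt{\tfrac{1-\eta}2}\;U',
\end{equation}
where $U,U'$ is an orthonormal pair in $\mathbb R^{N\times M}$. Write $\langle\cdot\rangle_\eta$ for the average over a uniformly distributed pair. Applying an independent Haar orthogonal matrix does not change an invariant ensemble. Hence \emph{every invariant ensemble is the mixture of the ensembles $\langle\cdot\rangle_\eta$ over its own law of $\eta$}.

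Real random states have $\eta=1$. For complex Haar states, $\eta^2$ has the beta law with parameters $(1,\frac{D-1}2)$. This follows from the Wishart density, proportional to $(\det Q)^{(D-3)/2}e^{-\Tr Q}$, of the Gram matrix $Q$ of the real and imaginary parts of a complex Gaussian vector. Other invariant ensembles include the eigenvectors of the Pandey--Mehta Hamiltonian with partly broken time reversal \cite{PM}, and the image of any fixed complex state under a Haar orthogonal gate. Eigenvectors with nonzero eigenvalue of a real antisymmetric Gaussian matrix give $\eta=0$.

The exact results at finite $N,M$ that are closest to ours are the following.
\begin{itemize}
\item For $\beta=2$, the average purity is due to Lubkin \cite{Lubkin}, and the density to Kubotani, Adachi and Toda \cite{KAT}. The average von Neumann entropy, conjectured by Page \cite{Page} and proved in \cite{proofs}, is
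\begin{equation}\label{page}
\cS_{\rm Page}=\psi_0(D+1)-\psi_0(M+1)-\frac{N-1}{2M},
\end{equation}
where $\psi_0$ is the digamma function. Higher cumulants are treated in \cite{cumulants}, and differential equations for the density in \cite{FN}.
\item For $\beta=1$ and even $N$, Vivo \cite{Vivo} found the density and the moments $\langle\sum_k\lambda_k^q\rangle$ by a Laplace transform in the trace.
\item Kumar and Pandey \cite{KP} found the density and the average von Neumann entropy for $\beta=1,2,4$ and all $N$. Recursions for individual eigenvalues, at integer $\beta$ and integer Laguerre parameter, are given in \cite{FK}.
\item For Gaussian matrices with \emph{no trace constraint}, the orthogonal--unitary crossover is solved in \cite{FNH,KPcross} with skew-orthogonal polynomials.
\end{itemize}

Our goal is the density
\begin{equation}\label{defrho}
\varrho_{N,M}(x|\eta)=\Big\langle\frac1N\sum_{k=1}^N\delta(x-\lambda_k)\Big\rangle_\eta
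\end{equation}
for every $\eta\in[0,1]$ and all $2\le N\le M$. The main result of \cite{Vivo} is the case $\eta=1$ with $N$ even. To our knowledge, no formula was available at fixed $\eta<1$. A Laplace transform in the trace does not suffice, because the Gaussian crossover mixes all values of $\eta$ and correlates $\eta$ with the norm. We remove both fluctuations by an identity for $2\times2$ Gram matrices.

Section \ref{secdensity} derives the density (Theorem \ref{main}) and its Kramers counterpart (Theorem \ref{kramers}). Section \ref{secentropy} gives the entropies (Theorem \ref{entropy}) and their behaviour in large dimensions. Section \ref{secconcl} concludes.

\section{Density of Schmidt eigenvalues for arbitrary phase rigidity (any $N$)}\label{secdensity}

We write $(a)_q=\Gamma(a+q)/\Gamma(a)$, read as a finite product when $q$ is a nonnegative integer. The symbol $B_{a,b}$ denotes a beta random variable, so that $\E B_{a,b}^q=(a)_q/(a+b)_q$, with the convention $B_{a,0}=1$. Distinct auxiliary random variables are always independent. We also set
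\begin{equation}\label{bc}
b_m(q)=\frac{(q-m+1)_{2m}}{m!\,(\nu+1)_m},\qquad c_j=\frac{(N/2)_j}{((M+1)/2)_j}.
\end{equation}

\subsection{Gaussian moments}\label{secgauss}

Let $H,H'$ be independent $N\times M$ matrices of independent standard real Gaussians. For $0\le\tau<1$ put
\[
G=\sqrt{\tfrac{1+\tau}2}\;H+\ii\sqrt{\tfrac{1-\tau}2}\;H'.
\]
This is the crossover model of \cite{KPcross}. Its spectral density is known, but we need its moments in a particular form, which we derive directly.

Fix an integer $n\ge0$ and let $F(X)=\Tr(XX^\dagger)^n$ on unnormalized matrices. Each entry $g$ of $G$ has $\E|g|^2=1$ and $\E g^2=\tau$. By Wick's theorem,
\begin{equation}\label{wick}
\E F(G)=\cL[e^{\Delta}F],
\end{equation}
where
\[
\Delta=\sum_{i,\alpha}\partial_{i\alpha}\bar\partial_{i\alpha},\qquad
\cL[P]=\exp\Big(\frac\tau2\sum_{i,\alpha}(\partial_{i\alpha}^2+\bar\partial_{i\alpha}^2)\Big)P\,\Big|_{X=0}.
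\]

We first expand $e^\Delta F$ in Schur functions $s_\kappa$. Let $y_1,\dots,y_N$ be the eigenvalues of $XX^\dagger$, and let $V=\prod_{k<l}(y_k-y_l)$. The Jacobian of the singular value decomposition is proportional to $W=V^2\prod_k y_k^\nu$ \cite{Forrester}. So on symmetric polynomials $P$ in the $y_k$,
\[
\Delta P=W^{-1}\sum_k\partial_k(y_kW\partial_kP)=V^{-1}\sum_k\mathfrak d_k(VP),\qquad
\mathfrak d=y\partial_y^2+(\nu+1)\partial_y .
\]
The second equality uses $\sum_k\mathfrak d_kV=0$, which holds because this polynomial is antisymmetric and of lower degree than $V$.

Let $p_a=(-1)^aa!\,L_a^\nu$ be the monic Laguerre polynomials. Their differential equation is $(y\partial_y-\mathfrak d)p_a=ap_a$, and $[\mathfrak d,y\partial_y]=\mathfrak d$. Hence $e^{\mathfrak d}p_a=y^a$. Define $T_{ab}$ by $y^np_a=\sum_bT_{ab}\,p_b$.

Since $V=\det[p_{N-k}(y_l)]$, the product $VF$ is the sum over $a<N$ of this determinant with $p_a$ replaced by $y^np_a$. Apply $\exp(\sum_k\mathfrak d_k)$, divide by $V$, and use the formula for $s_\kappa$ as a ratio of determinants. The result is
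\begin{equation}\label{hooks}
e^\Delta F=\sum_{a=0}^{N-1}T_{aa}+\sum_{0\le a<N\le b}(-1)^{N-1-a}\,T_{ab}\;s_{(b-N+1,\,1^{N-1-a})}(XX^\dagger).
\end{equation}
Only hook partitions occur.

Next we evaluate $\cL$ on Schur functions. Let $\pi_\kappa(X):S_\kappa\mathbb C^M\to S_\kappa\mathbb C^N$ be the restriction of $X^{\otimes|\kappa|}$ to the Schur modules. Then $s_\kappa(XX^\dagger)=\|\pi_\kappa(X)\|^2$ in the Hilbert--Schmidt norm. For a holomorphic polynomial $P$ we have $\cL[|P|^2]=|\E P(\sqrt\tau H)|^2$. Therefore
\begin{equation}\label{Lschur}
\cL[s_\kappa]=\tau^{|\kappa|}\,\|\E\,\pi_\kappa(H)\|^2 .
\end{equation}

The operator $\E\,\pi_\kappa(H)$ is invariant under $O(N)$ on the left and $O(M)$ on the right. We use a classical fact \cite[Ch.~VII, \S3]{Macdonald}. If $\kappa$ has at most $N$ parts, the space of $O(N)$-invariant vectors in $S_\kappa\mathbb C^N$ has dimension one when all parts of $\kappa$ are even, and is zero otherwise. The only hooks that survive are thus the single rows $\kappa=(2j)$. For these, $\E\,\pi_\kappa(H)=K\,e_Ne_M^\dagger$, where $e_N,e_M$ are the invariant unit vectors and $K$ is a constant.

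To find $K$, take real unit vectors $v\in\mathbb R^N$ and $w\in\mathbb R^M$. The matrix element between $v^{\otimes2j}$ and $w^{\otimes2j}$ is $\E(v^THw)^{2j}=2^j(1/2)_j$. Averaging over $O\in O(N)$ gives
\[
|\langle v^{\otimes2j},e_N\rangle|^2=\E(v^TOv)^{2j}=\frac{(1/2)_j}{(N/2)_j},
\]
and similarly for $w$. Consequently
\begin{equation}\label{row}
\cL[s_{(2j)}]=\tau^{2j}|K|^2=\tau^{2j}\,4^j(N/2)_j(M/2)_j=\tau^{2j}c_j\,(M)_{2j}.
\end{equation}

It remains to compute $T_{ab}$. Such matrix elements are classical hypergeometric sums; see \cite{CMOS} for the related formulas for spectral moments. By orthogonality, $T_{ab}=(-1)^{b-a}a!\,I_{ab}/(b+\nu)!$, where $I_{ab}=\int_0^\infty y^{n+\nu}e^{-y}L_a^\nu L_b^\nu\,dy$. The Laguerre generating function gives
\[
\sum_{a,b}I_{ab}\,z_1^az_2^b=(n+\nu)!\,\frac{(1-z_1)^n(1-z_2)^n}{(1-z_1z_2)^{n+\nu+1}}.
\]
Extract the terms with $b-a=d\ge0$ and apply Pfaff's transformation:
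\begin{align*}
\sum_aI_{a,a+d}\,z^a
&=(-1)^d(n+\nu)!\binom nd\frac{{}_2F_1(-n,d-n;d+1;z)}{(1-z)^{n+\nu+1}}\\
&=(-1)^d(n+\nu)!\binom nd\sum_m\frac{(n-m+1)_{2m}}{m!\,(d+1)_m}\,\frac{z^m}{(1-z)^{\nu+m+1}}.
\end{align*}
Reading off the coefficient of $z^a$, we get
\begin{equation}\label{T}
T_{a,a+d}=\binom nd\frac{(\nu+1)_n}{(a+\nu+1)_d}\sum_{m=0}^a\binom am b_m(n)\frac{m!}{(d+1)_m}.
\end{equation}
We now combine (\ref{wick})--(\ref{T}) and use $\sum_{a=0}^{N-2}\binom am=\binom{N-1}{m+1}$:
\begin{multline}\label{gauss1}
\E\Tr(GG^\dagger)^n=(\nu+1)_n\sum_{m=0}^{N-1}b_m(n)\\
\times\bigg[\binom{N-1}{m+1}+\binom{N-1}m\sum_{j\ge0}\binom n{2j}\frac{m!\,c_j\,\tau^{2j}}{(2j+1)_m}\bigg].
\end{multline}

\subsection{An integral form of the Gaussian moments}

We construct real measures $\omega_m$ on $[0,1]$, of total mass one, with moments
\begin{equation}\label{omegamom}
\int t^j\,\omega_m(dt)=\frac{(j!)^2\,c_j}{(\frac{m+1}2)_j\,(1+\frac m2)_j}.
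\end{equation}
For $m\ge1$ it suffices to take
\begin{equation}\label{omegam}
\omega_m=\text{the law of }\;B_{\frac N2,\frac{\nu+1}2}\;B_{1,\frac{m-1}2}\;B_{1,\frac m2}.
\end{equation}
For $m=0$ the measure is signed. Let $t_1=B_{\frac{N+1}2,\frac\nu2}$ and $t_2=B_{1,\frac12}B_{\frac N2,\frac32}$, and define
\begin{equation}\label{omega0}
\int g\,d\omega_0=\E\Big[g(t_1)+\frac{N-1}{N+1}\;\frac{g(t_1)-g(t_1t_2)}{1-t_2}\Big].
\end{equation}
We have $\E(1-t_2)^{-1}\le\E(1-B_{N/2,3/2})^{-1}=N+1$. So $\omega_0$ is a finite signed measure, and its negative part has mass at most $N-1$.

To check its moments, put $w_j=j!\,(\frac N2)_j/[(\frac12)_j(\frac{N+1}2)_j]$. Then $w_0=1$ and
\[
w_{j+1}-w_j=\frac{N-1}4\,\frac{w_j}{(j+\frac12)(j+\frac{N+1}2)}=\frac{N-1}{N+1}\,\E t_2^j .
\]
Thus (\ref{omega0}) gives $\int t^jd\omega_0=w_j\,\E t_1^j$, which is (\ref{omegamom}) at $m=0$.

Now set
\begin{equation}\label{sigma}
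\sigma_m=\binom{N-1}{m+1}\delta_0+\binom{N-1}m\omega_m,\qquad 0\le m\le N-1,
\end{equation}
where $\delta_0$ is the unit mass at $t=0$. Let $\varphi$ be uniform on $[0,2\pi)$. Since $\E\cos^{2j}\varphi=(1/2)_j/j!$, the duplication formula gives
\begin{equation}\label{cosmom}
\int\omega_m(dt)\,\E(\sqrt t\cos\varphi)^{2j}=\frac{m!\,c_j}{(2j+1)_m}.
\end{equation}
Odd moments vanish, so (\ref{gauss1}) becomes
\begin{equation}\label{gauss2}
\E\Tr(GG^\dagger)^n=(\nu+1)_n\sum_{m=0}^{N-1}b_m(n)\int\sigma_m(dt)\,\E(1+\tau\sqrt t\cos\varphi)^n .
\end{equation}

\subsection{Fixing the trace and the phase rigidity}\label{secinv}

Let $\xi$ be one coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Its density on $[-1,1]$ is proportional to $(1-\xi^2)^{(D-4)/2}$. Define
\begin{equation}\label{Y}
Y_{\eta,t}=\frac12\Big(1+\eta\sqrt t\,\cos\varphi+\sqrt{(1-\eta^2)(1-t)}\;\xi\Big).
\end{equation}
By the Cauchy--Schwarz inequality, $0\le Y_{\eta,t}\le1$. Put $R=\Tr GG^\dagger$, $Z=\Tr GG^T$ and $\eta_G=|Z|/R$. We claim that for every $t\in[0,1]$,
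\begin{equation}\label{key}
\E\big[(R\,Y_{\eta_G,t})^n\big]=(D/2)_n\;\E(1+\tau\sqrt t\cos\varphi)^n .
\end{equation}

To prove this, let $h_1,h_2\in\mathbb R^D$ be random vectors whose $D$ pairs of coordinates are independent centred Gaussian pairs with a common covariance matrix $C\ne0$. Let $Q$ be their Gram matrix. We first show the equality in law
\begin{equation}\label{gram}
\Tr Q+2\sqrt{\det Q}\;\xi\ \overset{d}{=}\ (\Tr C)\,\chi^2_D .
\end{equation}
Rotating the pair $(h_1,h_2)$ by a $2\times2$ orthogonal matrix changes neither side. We may therefore assume that $C$ is diagonal with $C_{11}>0$, so that $h_1$ and $h_2$ are independent.

Given both vectors, choose a uniform unit vector $e$ orthogonal to $h_1$. The vector $\|h_1\|e$ has the law of $h_1$ and is independent of $h_2$. So the squared norm of $\|h_1\|e+h_2$ has the law of $(\Tr C)\chi_D^2$. This squared norm also equals $\Tr Q+2\|h_1\|\,e\cdot h_2$. Given $h_1,h_2$, the variable $\|h_1\|\,e\cdot h_2$ is distributed as $\sqrt{\det Q}\,\xi$. This proves (\ref{gram}).

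Now fix $\varphi$ and apply (\ref{gram}) to $(h_1,h_2)=(\operatorname{Re}G,\operatorname{Im}G)\,\Lambda^{1/2}$, where
\[
\Lambda=\frac12\begin{pmatrix}1+\sqrt t\cos\varphi&\sqrt t\sin\varphi\\ \sqrt t\sin\varphi&1-\sqrt t\cos\varphi\end{pmatrix}.
\]
For this pair,
\[
\Tr Q=\frac{R+\sqrt t\operatorname{Re}(e^{-\ii\varphi}Z)}2,\qquad
\det Q=\frac{(1-t)(R^2-|Z|^2)}{16},\qquad
\Tr C=\frac{1+\tau\sqrt t\cos\varphi}2 .
\]
The left side of (\ref{gram}) is then $R\,Y_{\eta_G,t}$, with $\varphi$ replaced by $\varphi-\arg Z$. Take $n$-th moments, use $\E(\chi_D^2)^n=2^n(D/2)_n$, and average over $\varphi$. This gives (\ref{key}).

Consider the continuous function on $[0,1]$
\[
g(\eta)=\Big\langle\sum_k\lambda_k^n\Big\rangle_\eta-\frac{(\nu+1)_n}{(D/2)_n}\sum_{m=0}^{N-1}b_m(n)\int\sigma_m(dt)\,\E Y_{\eta,t}^n .
\]
The law of $G$ is $O(D)$-invariant, so $\E\Tr(GG^\dagger)^n=\E[R^n\langle\sum_k\lambda_k^n\rangle_{\eta_G}]$. By (\ref{gauss2}) and (\ref{key}), it follows that $\E[R^ng(\eta_G)]=0$ for all $\tau\in[0,1)$.

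The density of $G$ is proportional to $\exp[-(R-\tau\operatorname{Re}Z)/(1-\tau^2)]$. Integrating out $R$, we obtain
\[
\E_{\rm Haar}\big[g(\eta)\,(1-\tau\eta\cos\varphi)^{-D-n}\big]=0\qquad(0\le\tau<1),
\]
where $\eta$ has its law for complex Haar states and $\varphi$ is uniform. The coefficient of $\tau^{2j}$ is a positive multiple of $\E_{\rm Haar}[g(\eta)\eta^{2j}]$, so all these averages vanish. Polynomials in $\eta^2$ are dense in $C[0,1]$, and the Haar law of $\eta$ has full support. Hence $g\equiv0$, that is,
\begin{equation}\label{mom}
\Big\langle\sum_k\lambda_k^n\Big\rangle_\eta=\frac{(\nu+1)_n}{(D/2)_n}\sum_{m=0}^{N-1}b_m(n)\int\sigma_m(dt)\,\E Y_{\eta,t}^n,\qquad 0\le\eta\le1 .
\end{equation}

\subsection{The density}

Let
\[
\zeta=\frac D2-\nu-1=\frac{(N-2)M}2+N-1\ \ge1,\qquad
\cD_m=\frac{d^m}{dx^m}\,x^{2m}\,\frac{d^m}{dx^m}.
\]
Then $\E B_{\nu+1,\zeta}^n=(\nu+1)_n/(D/2)_n$ and $\cD_mx^n=(n-m+1)_{2m}x^n$. So (\ref{mom}) says that, for every polynomial $f$,
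\begin{equation}\label{linear}
\Big\langle\sum_kf(\lambda_k)\Big\rangle_\eta=\sum_{m=0}^{N-1}\frac1{m!\,(\nu+1)_m}\int\sigma_m(dt)\;\E\big[(\cD_mf)(B_{\nu+1,\zeta}\,Y_{\eta,t})\big].
\end{equation}
Both sides are continuous on $C^{2N-2}[0,1]$, in which polynomials are dense. Hence (\ref{linear}) holds on that space.

We check that (\ref{defrho}) is an ordinary function. The orthonormal pairs in (\ref{orbit}) form a connected real algebraic manifold. The ordered eigenvalues are semialgebraic functions on it, so they are analytic on an open subset of full measure. Suppose one of them were equal to a constant $x$ on a component of this subset. Then $\det(XX^\dagger-x)$ would vanish on the whole manifold. This is impossible, because each value of $\eta$ is attained both by a product state and by a state $N^{-1/2}\sum_k e^{\ii\theta_k}|k^A\rangle\otimes|k^B\rangle$, and these share no Schmidt eigenvalue. The critical points of each eigenvalue therefore form a null set, and its law is absolutely continuous.

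Finally, for $y>0$ the variable $yB_{\nu+1,\zeta}$ has density $x^\nu y^{1-D/2}(y-x)^{\zeta-1}/\mathrm B(\nu+1,\zeta)$ on $(0,y)$, where $\mathrm B$ is Euler's beta function. Insert this in (\ref{linear}) with $f\in C_c^\infty(0,1)$. Since $\cD_m$ is formally self-adjoint, we arrive at our main result.

\begin{theorem}\label{main}
Let $2\le N\le M$ and $0\le\eta\le1$. Formula (\ref{linear}) holds for all $f\in C^{2N-2}[0,1]$, and the density of Schmidt eigenvalues on $0<x<1$ is
\begin{equation}\label{density}
\varrho_{N,M}(x|\eta)=\frac{\Gamma(D/2)}{N\,\Gamma(\zeta)}\sum_{m=0}^{N-1}\frac1{m!\,(\nu+m)!}\;
\frac{d^m}{dx^m}\,x^{2m}\,\frac{d^m}{dx^m}\Big[x^\nu\,\Xi_m(x,\eta)\Big],
\end{equation}
where
\begin{equation}
\Xi_m(x,\eta)=\int\sigma_m(dt)\;\E\Big[Y_{\eta,t}^{1-D/2}\,(Y_{\eta,t}-x)^{\zeta-1}\,\mathbf 1_{\{Y_{\eta,t}>x\}}\Big].
\end{equation}
Here $\sigma_m$ is given by (\ref{omegam})--(\ref{sigma}) and $Y_{\eta,t}$ by (\ref{Y}). The integrals converge absolutely, and the derivatives are taken in the sense of distributions. The density of an arbitrary invariant ensemble is the average of (\ref{density}) over its law of $\eta$.
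\end{theorem}

Each $\Xi_m$ is an integral over the three variables $t,\varphi,\xi$, whatever the dimensions. If $(N-2)(M-2)>4$, then $\zeta-1>2N-2$, and all the derivatives are ordinary ones that may be taken under the integral.

For real states the formula simplifies. By (\ref{cosmom}), at $\eta=1$ the average over $\sigma_m$ amounts to taking
\begin{align*}
Y&=\tfrac12 &&\text{with weight }\tbinom{N-1}{m+1},\\
Y&=\tfrac12\Big(1\pm B_{1,m}\sqrt{B_{N/2,(\nu+1)/2}}\Big)&&\text{with weight }\tbinom{N-1}m,
\end{align*}
where the sign is uniformly random. This puts the densities of \cite{Vivo,KP} in a form that does not depend on the parity of $N$.

\subsection{Time reversal of Kramers type}

For even $N,M$ there is a second antiunitary involution that acts separately on the two subsystems:
\[
\Theta X=J_N\bar XJ_M^T,\qquad J_{2l}=I_l\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Its fixed space consists of the quaternion matrices and has real dimension $D$. Let $\langle\cdot\rangle^\Theta_\eta$ be the average over (\ref{orbit}), with $U,U'$ a uniform orthonormal pair in this space. At $\eta=1$ this is the $\beta=4$ ensemble, with doubly degenerate eigenvalues.

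Take $H,H'$ to be standard Gaussian vectors of the fixed space. An orthonormal basis of that space is also an orthonormal basis of $\mathbb C^{N\times M}$. In these coordinates, (\ref{wick})--(\ref{Lschur}), (\ref{T}) and the argument of Section \ref{secinv} are unchanged. Only (\ref{row}) must be replaced.

The law of $H$ is now invariant under the unitary symplectic groups on both sides. The symplectic invariants in $S_\kappa\mathbb C^N$ have dimension one if all columns of $\kappa$ have even length, and vanish otherwise \cite[Ch.~VII, \S6]{Macdonald}. The surviving hooks in (\ref{hooks}) are thus $(1^{2j})$. They have $a=N-2j$, $b=N$ and sign $-1$.

The invariant unit vector of $\bigwedge^{2j}\mathbb C^N$ is the normalized sum of the $\binom{N/2}j$ wedge products of $j$ Kramers pairs of basis vectors. By quaternionic Gram--Schmidt, the leading $2j\times2j$ minor of $H$ is distributed as $\prod_{l=1}^j(\chi^2_{4l}/2)$ with independent factors. Its mean is $2^jj!$. Therefore
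\[
\cL[s_{(1^{2j})}]=\tau^{2j}\,4^j(j!)^2\binom{N/2}j\binom{M/2}j
=\tau^{2j}\,\frac{(-N/2)_j}{((1-M)/2)_j}\,(M-2j+1)_{2j}.
\]
By (\ref{T}), formula (\ref{gauss2}) now holds with $\int g\,d\sigma_m$ replaced by
\begin{equation}\label{sigmaK}
\binom N{m+1}g(0)-\sum_{j=1}^{N/2}\binom{N-2j}m
\frac{j!\,(-\frac N2)_j\;g^{(j)}(0)}{(\frac{1-M}2)_j\,(\frac{m+1}2)_j\,(1+\frac m2)_j}.
\end{equation}
The same replacement then gives (\ref{linear}) for polynomial $f$.

For smooth $f$, let $g(t)$ be the expectation in (\ref{linear}). Then $g(r^2)$ is a smooth even function of $r$ near $0$, and $g^{(j)}(0)=\frac{j!}{(2j)!}\,\partial_r^{2j}g(r^2)|_{r=0}$. For $j\le N/2$ these numbers depend continuously on $f$ in the $C^{3N}$ norm. Polynomial approximation therefore proves the following.

\begin{theorem}\label{kramers}
Let $2\le N\le M$ be even, $0\le\eta\le1$ and $f\in C^\infty[0,1]$. Then $\langle\sum_kf(\lambda_k)\rangle^\Theta_\eta$ is given by (\ref{linear}), with integration against $\sigma_m$ replaced by (\ref{sigmaK}). This determines the density as a distribution.
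\end{theorem}

As a check, take $N=2$, $\eta=1$ and $f(x)=x^n$. The formula gives
\[
2^{-n}\,\frac{2(M-1)+n(n+1)-n(n-1)}{M-1+n}=2^{1-n},
\]
as it must, since both eigenvalues equal $1/2$.

\section{Average R\'enyi and von Neumann entropies}\label{secentropy}

We return to the ensembles of Theorem \ref{main}. For real $q>0$ let $\mathcal J(q,\eta)=\langle\sum_k\lambda_k^q\rangle_\eta$. The quantity called the average R\'enyi entropy in \cite{Vivo} is the annealed entropy $(1-q)^{-1}\ln\mathcal J$. For $q>1$ it is a lower bound on $\langle\cS_q\rangle_\eta$, by Jensen's inequality. At $q=1$ there is no such distinction, since $\langle\cS_{\rm VN}\rangle_\eta=-\partial_q\mathcal J(1,\eta)$.

Apply (\ref{linear}) to $f(x)=(x+\epsilon)^q$. The operator $\cD_m$ is a linear combination of the operators $x^l\,d^l/dx^l$. So $\cD_mf$ stays uniformly bounded on $[0,1]$ as $\epsilon\to0$, and tends pointwise to $(q-m+1)_{2m}x^q$. Dominated convergence gives
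\begin{equation}\label{J}
\mathcal J(q,\eta)=\frac{(\nu+1)_q}{(D/2)_q}\sum_{m=0}^{N-1}b_m(q)\int\sigma_m(dt)\,\E Y_{\eta,t}^q .
\end{equation}

The integrals can be evaluated with Jacobi polynomials. Put
\[
\mu=\frac{D-1}2,\qquad P_k(t)={}_2F_1(-k,k+\mu;1;t).
\]
The $P_k$ are orthogonal for the law of $B_{1,\mu}$, with squared norms $\mu/(2k+\mu)$.

On the unit sphere of $\mathbb R^2\times\mathbb R^{D-1}$, let $v$ and $v'$ be independent and uniform on the orbits of $O(2)\times O(D-1)$ whose $\mathbb R^2$-components have squared lengths $\eta^2$ and $t$. Then $Y_{\eta,t}$ has the law of $(1+v\cdot v')/2$. We expand its $q$-th power in spherical harmonics \cite[Ch.~9]{AAR}.

For uniform points of the whole sphere, $y=(1+v\cdot v')/2$ has the law of $B_{D/2,D/2}$. The normalized zonal harmonic of degree $l$ is ${}_2F_1(-l,l+D-1;D/2;1-y)$. By the Funk--Hecke formula and the Chu--Vandermonde sum, the kernel $y^q$ acts on harmonics of degree $l$ with eigenvalue
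\[
\frac{(D/2)_q}{(D)_q}\,{}_2F_1(-l,l+D-1;D+q;1)=\frac{(D/2)_q\,(q-l+1)_l}{(D)_{q+l}}=O\big(l^{-D-2\operatorname{Re}q}\big).
\]
The reproducing kernel of degree $l$ is $O(l^{D-1})$ uniformly. So the expansion converges absolutely and uniformly on the sphere, and locally uniformly for complex $q$ with $\operatorname{Re}q>0$.

Averaging over the two orbits keeps only the invariant harmonics. An invariant polynomial on the sphere is a polynomial in the squared length of the $\mathbb R^2$-component, and this variable has the law of $B_{1,\mu}$. Thus the invariant harmonics vanish for odd $l$, and are spanned by $P_k$ for $l=2k$. Hence
\begin{equation}\label{Yq}
\E Y_{\eta,t}^q=(D/2)_q\sum_{k\ge0}\frac{2k+\mu}\mu\,\frac{(-q)_{2k}}{(D)_{q+2k}}\,P_k(\eta^2)P_k(t).
\end{equation}
By (\ref{omegamom}), the integral $\int P_k\,d\sigma_m$ is the terminating sum
\begin{equation}\label{shat}
\hat\sigma_{m,k}=\binom{N-1}{m+1}+\binom{N-1}m\,
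{}_4F_3\!\left(\begin{matrix}-k,\ k+\mu,\ 1,\ \frac N2\\[2pt] \frac{M+1}2,\ \frac{m+1}2,\ 1+\frac m2\end{matrix};1\right).
\end{equation}

Substituting (\ref{Yq}) in (\ref{J}) gives the series (\ref{Jseries}) below. By orthogonality, its $k=0$ term is the average over complex Haar states. At $q=1$ the derivative of this term is therefore $-\cS_{\rm Page}$. The series may be differentiated term by term, since it converges locally uniformly in complex $q$. For $k\ge1$, the factor $(-q)_{2k}$ vanishes at $q=1$ and has derivative $(2k-2)!$ there. Also $b_0(1)=1$, $b_1(1)=2/(\nu+1)$, and $b_m(1)=0$ for $m\ge2$. We have proved the following.

\begin{theorem}\label{entropy}
For $2\le N\le M$, $0\le\eta\le1$ and $q>0$,
\begin{align}
\Big\langle\sum_{i}\lambda_i^q\Big\rangle_\eta
&=(\nu+1)_q\sum_{k\ge0}\frac{2k+\mu}\mu\,\frac{(-q)_{2k}}{(D)_{q+2k}}\,P_k(\eta^2)\sum_{m=0}^{N-1}b_m(q)\,\hat\sigma_{m,k},\label{Jseries}\\
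\langle\cS_{\rm VN}\rangle_\eta
&=\cS_{\rm Page}-\sum_{k\ge1}\frac{2k+\mu}\mu\,\frac{(2k-2)!}{(D)_{2k+1}}\,
\big[(\nu+1)\hat\sigma_{0,k}+2\hat\sigma_{1,k}\big]P_k(\eta^2).\label{Sseries}
\end{align}
Both series converge absolutely and uniformly in $\eta$, and the first terminates for integer $q$. For an arbitrary invariant ensemble, replace $P_k(\eta^2)$ by its average.
\end{theorem}

To see the size of the correction to Page's value, we differentiate (\ref{J}) directly. Put $\Phi(u)=(1+u)\ln(1+u)$ and
\begin{gather*}
\cS_*=\cS_{\rm Page}+\ln2+\psi_0(D/2+1)-\psi_0(D+1)=\cS_{\rm Page}+O(1/D),\\
\Omega=(\nu+1)\sigma_0+2\sigma_1=(N-1)(M-1)\,\delta_0+(\nu+1)\,\omega_0+2(N-1)\,\omega_1 .
\end{gather*}
If $Y_{\eta,t}$ is replaced by its mean $1/2$, then (\ref{J}) becomes $2^{-q}(D)_q/(D/2)_q$ times the $k=0$ term of (\ref{Jseries}). This expression has derivative $-\cS_*$ at $q=1$. The remaining terms give
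\begin{equation}\label{Sint}
\langle\cS_{\rm VN}\rangle_\eta=\cS_*-\frac1D\int\Omega(dt)\;\E\,\Phi(2Y_{\eta,t}-1).
\end{equation}

Write $2Y_{\eta,t}-1=u+h$, with $u=\eta\sqrt t\cos\varphi$ and $h=\sqrt{(1-\eta^2)(1-t)}\,\xi$. For $u>-1$, convexity and the inequality $\ln z\le z-1$ give
\[
0\le\Phi(u+h)-\Phi(u)-\Phi'(u)h\le\frac{h^2}{1+u}.
\]
Now $\E\xi=0$ and $\E\xi^2=1/(D-1)$, while $(1-\eta^2)(1-t)\le(1-\eta\sqrt t)^2\le1+u$. Hence
\[
0\le\E\,\Phi(u+h)-\E\,\Phi(u)\le\frac1{D-1}.
\]
The measure $\Omega$ has total mass $D$, and its negative part has mass at most $(\nu+1)(N-1)\le D$. Its positive part thus has mass at most $2D$. The even part of $\Phi$ is $\sum_{j\ge1}u^{2j}/[2j(2j-1)]$. Using (\ref{cosmom}) in (\ref{Sint}), we obtain for all $2\le N\le M$ and $0\le\eta\le1$
\begin{equation}\label{simple}
\langle\cS_{\rm VN}\rangle_\eta=\cS_*-\frac1D\sum_{j\ge1}\frac{c_j\,\eta^{2j}}{2j(2j-1)}\Big[\nu+1+\frac{2(N-1)}{2j+1}\Big]+\varepsilon,
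\qquad|\varepsilon|\le\frac2{D-1}.
\end{equation}

We draw three consequences.
\begin{enumerate}
\item At $\eta=1$ we have $h=0$, so $\varepsilon=0$. For real states, (\ref{simple}) is then an exact single series valid for every $N$. It gives $0.277$ for $N=M=2$ and $0.600$ for $N=M=3$, in agreement with Table 1 of \cite{KP}.

\item Setting $q=2$ in (\ref{J}) gives the average purity
\[
\Big\langle\sum_k\lambda_k^2\Big\rangle_\eta=\frac{N+M+1}{D+2}-(1-\eta^2)\,\frac{(N-1)(M-1)}{(D-1)(D+2)}.
\]
It increases strictly with $\eta$, and equals Lubkin's value $(N+M)/(D+1)$ at $\eta^2=2/(D+1)$. By this measure, real states are the least entangled invariant ensemble. States with $\eta=0$ are more entangled than complex Haar states.

\item Let $N\to\infty$ with $N/M\to\gamma\in[0,1]$. Then $Mc_j/N\to\gamma^{j-1}$ for $j\ge1$, with $\gamma^0=1$. Also $c_j\le N/(M+1)$, and the bracket in (\ref{simple}) is at most $M$. By dominated convergence, uniformly in $\eta\in[0,1]$,
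\[
M\big(\cS_{\rm Page}-\langle\cS_{\rm VN}\rangle_\eta\big)\ \longrightarrow\
\sum_{j\ge1}\frac{\gamma^{j-1}\eta^{2j}}{2j(2j-1)}\Big[1-\gamma+\frac{2\gamma}{2j+1}\Big].
\]
The limit increases strictly with $\eta$. For $\gamma=0$ it equals $\eta^2/2$.
\end{enumerate}

\section{Conclusions}\label{secconcl}

We have found the density of Schmidt eigenvalues for every $O(NM)$-invariant ensemble of pure states, in all dimensions $2\le N\le M$. The ensemble enters only through the law of its phase rigidity. Together with the Kramers version for even $N,M$, the result contains the known densities for $\beta=1,2,4$. For the $O(NM)$-invariant ensembles it also yields the annealed R\'enyi entropies and an exact extension of Page's formula. In large dimensions, a fixed phase rigidity $\eta>0$ lowers the average von Neumann entropy below Page's value by an explicit amount of order $1/M$.

We have not computed the quenched average $\langle\cS_q\rangle_\eta$ for $q\ne1$. We also leave open whether $\langle\cS_{\rm VN}\rangle_\eta$ decreases with $\eta$ at every finite size.

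\begin{thebibliography}{99}

\bibitem{SI} H.-J. Sommers and S. Iida, Phys. Rev. E {\bf 49} (1994) R2513.

\bibitem{LBB} S. A. van Langen, P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. E {\bf 55} (1997) R1.

\bibitem{PM} A. Pandey and M. L. Mehta, Commun. Math. Phys. {\bf 87} (1983) 449.

\bibitem{Lubkin} E. Lubkin, J. Math. Phys. {\bf 19} (1978) 1028.

\bibitem{KAT} H. Kubotani, S. Adachi and M. Toda, Phys. Rev. Lett. {\bf 100} (2008) 240501; S. Adachi, M. Toda and H. Kubotani, Ann. Phys. {\bf 324} (2009) 2278.

\bibitem{Page} D. N. Page, Phys. Rev. Lett. {\bf 71} (1993) 1291.

\bibitem{proofs} S. K. Foong and S. Kanno, Phys. Rev. Lett. {\bf 72} (1994) 1148; J. S\'anchez-Ruiz, Phys. Rev. E {\bf 52} (1995) 5653; S. Sen, Phys. Rev. Lett. {\bf 77} (1996) 1.

\bibitem{cumulants} P. Vivo, M. P. Pato and G. Oshanin, Phys. Rev. E {\bf 93} (2016) 052106; L. Wei, Phys. Rev. E {\bf 96} (2017) 022106; Y. Huang and L. Wei, \emph{Cumulant structures of entanglement entropy}, arXiv:2502.05371.

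\bibitem{FN} P. J. Forrester and S. M. Nishigaki, \emph{Integrability enabled computations relating to the fixed trace Laguerre ensemble}, arXiv:2601.01711.

\bibitem{Vivo} P. Vivo, \emph{Entangled random pure states with orthogonal symmetry: exact results}, J. Phys. A {\bf 43} (2010) 405206, arXiv:1006.0088.

\bibitem{KP} S. Kumar and A. Pandey, \emph{Entanglement in random pure states: spectral density and average von Neumann entropy}, J. Phys. A {\bf 44} (2011) 445301, arXiv:1105.5418.

\bibitem{FK} P. J. Forrester and S. Kumar, \emph{Computation of marginal eigenvalue distributions in the Laguerre and Jacobi $\beta$ ensembles}, arXiv:2402.16069.

\bibitem{FNH} P. J. Forrester, T. Nagao and G. Honner, Nucl. Phys. B {\bf 553} (1999) 601.

\bibitem{KPcross} S. Kumar and A. Pandey, \emph{Random matrix model for Nakagami--Hoyt fading}, IEEE Trans. Inf. Theory {\bf 56} (2010) 2360; \emph{Crossover ensembles of random matrices and skew-orthogonal polynomials}, Ann. Phys. {\bf 326} (2011) 1877.

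\bibitem{Forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices} (Princeton University Press, 2010).

\bibitem{Macdonald} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd edn (Oxford University Press, 1995).

\bibitem{CMOS} F. D. Cunden, F. Mezzadri, N. O'Connell and N. Simm, Commun. Math. Phys. {\bf 369} (2019) 1091.

\bibitem{AAR} G. E. Andrews, R. Askey and R. Roy, \emph{Special Functions} (Cambridge University Press, 1999).

\end{thebibliography}

\end{document}
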